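\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{A union bound can certify the generalization of\\
quantum neural networks trained on coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a quantum neural network (QNN) on a coreset saves circuit evaluations, and a theorem of Huang, Wang, Du and Yuan bounds the cost in accuracy. For $m$ parameters, $N$ examples and covering radius $\delta_c$, the generalization error is $\cO(\sqrt{m\log m/N}+\delta_c)$. Their proof combines an imported chaining bound, an analysis of class-specific regression functions, and Hoeffding's inequality. We give a self-contained proof of about one page that uses none of the three. A coreset controls the \emph{largest} loss on the data set, and the true risk can be compared with the largest loss by a union bound over a single grid. The argument gives explicit constants, needs no assumption on the regression functions, and yields the stronger bound $\cO(m\log N/N+\delta_c^2)$. For completeness we also prove the companion bound for quantum kernels.
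\end{abstract}

\section{Introduction}

Quantum neural networks (QNNs) and quantum kernels \cite{havlicek,perez}, two standard models of quantum machine learning (QML), are expensive to train on large data sets, because each example requires its own circuit runs. Huang, Wang, Du and Yuan \cite{hwdy} proposed to train on a coreset, a subset that covers each class of the data with balls of radius $\delta_c$. Their main result \cite[Theorem~1]{hwdy} concerns a QNN that fits the coreset exactly, and bounds its generalization error, with probability $1-\delta$, by
\begin{equation}\label{eq:source}
\cO\left(\sqrt{\frac{m\log m}{N}}+\sqrt{\frac{\log(1/\delta)}{N}}
+\delta_c\Big(\lambda_\eta Ln_c+d\sqrt{d_{\bx}}\max_j|w_j|\,\|M\|\big(\|M\|+\max|y|\big)\Big)\right).
\end{equation}
Here $N$ is the size of the full data set, $m$ the number of parameters, $d$ the number of layers, $d_{\bx}$ the feature dimension, $w_j$ the encoding weights and $M$ the observable. The loss is at most $L$, there are $n_c$ classes, and the regression functions $\eta_c(\bx)=p(y=c\,|\,\bx)$ are assumed to be $\lambda_\eta$-Lipschitz.

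The proof of Eq.~\eqref{eq:source} passes through the average loss on the full data set, and this creates two tasks. The average must be compared with the loss on the coreset, which is done in \cite{hwdy} with the functions $\eta_c$ and Hoeffding's inequality. It must also be compared with the true risk, uniformly over all parameters. This is the harder task, and it is delegated to a theorem of Caro et al.\ \cite{caro}, which is proved by bounding a Rademacher complexity through chaining over nets at all scales. The obvious shortcut is Hoeffding's inequality on a single net. It gives $\sqrt{m\log(mN)/N}$, whose extra $\log N$ is not allowed in Eq.~\eqref{eq:source}. This leaves a question: is there an elementary argument that gives the full bound?

In this work we show that there is, once the average loss is replaced by the maximum loss. Every example is close to a center with the same label, so even the maximum loss is small. In the other direction, a fixed model with large risk has a small maximum loss only if all $N$ examples miss a set of probability at least $\varepsilon$, and the chance of that is at most $(1-\varepsilon)^N\le e^{-\varepsilon N}$. The exponent is linear in $\varepsilon$, where Hoeffding's is quadratic. A single grid therefore costs only about $m\log N/N$, which is $\cO(\sqrt{m\log m/N})$ whenever the latter is at most one. No chaining, symmetrization or concentration inequality is needed.

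\section{Related works}

Two lines of earlier work bear on our proof: covering bounds for coresets, and generalization bounds. We describe what we take from each.

\smallskip
\noindent\textbf{Covering bounds for coresets}. The decomposition used in \cite{hwdy}, and the term $\lambda_\eta Ln_c$, go back to Sener and Savarese \cite{sener}, who select centers without seeing the labels. Equilbey \cite{equilbey} recently made the hypotheses of their argument explicit. His Proposition~1 bounds the average loss deterministically, using only Lipschitz continuity at points that share the label of their center. Our geometric step is the same pointwise comparison. Both papers bound the average loss on the data set and leave the passage to the true risk to other results. Inserting either into \cite{hwdy} therefore leaves the chaining in place.

\smallskip
\noindent\textbf{Generalization bounds}. Nets of circuits built gate by gate appear in \cite{caro,du}. They rest on the fact that gate errors add \cite{bv}, which is our Lemma~\ref{lem:angles}. Lipschitz bounds of the same kind are in \cite{hwdy,berberich}. The estimate $(1-\varepsilon)^N$ followed by a union bound is the Occam's razor argument of Blumer, Ehrenfeucht, Haussler and Warmuth \cite{occam}. That a small error on \emph{every} example forces real-valued models to generalize is the subject of Anthony, Bartlett, Ishai and Shawe-Taylor \cite{abis} and of Anthony and Bartlett \cite{ab}. These are the closest precedents for our Theorem~\ref{thm:max}. Rates near $1/N$ at small training error are also classical consequences of relative deviation inequalities \cite{haussler}.

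\smallskip
The ingredients are thus known. Our contribution is to notice that the coreset theorem is a statement about approximate interpolation, so that Occam's argument can replace both halves of its proof.

\section{Preliminaries}

This section fixes the learning problem, the notion of cover, and the two models. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of an operator.

\subsection{Foundations of machine learning}

The data set $\cS=\{z_i\}_{i=1}^N$ consists of independent copies of a random pair $z=(\bx,y)$, with $\bx\in\mathbb{R}^{d_{\bx}}$ and a bounded real label $y$. A model with parameters $\bu$ has a loss $\ell_{\bu}(z)\ge0$. Its true risk, empirical risk and maximum loss are
\begin{equation}
R(\bu)=\E\,\ell_{\bu}(z),\qquad
R_e(\bu)=\frac1N\sum_{i=1}^N\ell_{\bu}(z_i),\qquad
R_{\max}(\bu)=\max_{1\le i\le N}\ell_{\bu}(z_i).
\end{equation}

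\subsection{Coreset in machine learning}

\begin{definition}\label{def:cover}\textbf{(Cover)}
A subset $\cS_c\subseteq\cS$ is a $\delta_c$ cover of $\cS$ if every $(\bx,y)\in\cS$ has a center $(\bx_s,y)\in\cS_c$ with the same label and with $\|\bx-\bx_s\|\le\delta_c$.
\end{definition}

\subsection{Quantum neural networks}\label{sec:qnn}

We use the data re-uploading circuit analyzed in the appendix of \cite{hwdy}. A \emph{rotation} by the angle $\alpha$ is a gate $e^{i\alpha P}$, where $P$ is a Pauli string. The circuit has $d$ layers. Each layer contains one encoding rotation per feature, with angle equal to that feature times a weight $w_j$ belonging to the gate. It also contains variational rotations, each with its own angle $\theta_j\in[-\pi,\pi]$, and arbitrary fixed gates. General trainable one- and two-qubit unitaries are covered at the cost of a constant factor in the number of parameters, since each is, up to a phase, a product of at most $15$ rotations with fixed generators \cite{kraus}.

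Let $\bu$ be the list of the $m\ge1$ trainable parameters, and let $\ket{\bx,\bu}$ be the output state. The prediction and the loss are
\begin{equation}
f_{\bu}(\bx)=\bra{\bx,\bu}M\ket{\bx,\bu},\qquad
\ell_{\bu}(\bx,y)=(f_{\bu}(\bx)-y)^2 .
\end{equation}
Put $B=\|M\|+\max|y|$ and $L=B^2$, so that $0\le\ell_{\bu}\le L$.

The weights may be fixed or trained. If they are fixed, we put $A=\pi$ and assume nothing about their size or about the features. If they are trained, they count among the $m$ parameters and range over $[-W,W]$. In that case the features are bounded, as in \cite{hwdy}, say $|x_k|\le r$, and we put $A=\max(\pi,Wr)$. In both cases every trainable angle lies in $[-A,A]$.

\subsection{Quantum kernels}\label{sec:kernel}

Here $|y|\le1$, $|x_k|\le r$, and there are $N_q=d_{\bx}$ qubits. With $H$ the Hadamard gate, the feature state is
\begin{equation}\label{eq:feature}
\ket{\bx}=\big(U(\bx)H^{\otimes N_q}\big)^2\ket{0},\qquad
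U(\bx)=\prod_j e^{ix_jZ_j}\prod_{j<k}e^{ix_jx_kZ_jZ_k}.
\end{equation}
Write $\rho(\bx)=\ket{\bx}\bra{\bx}$. A kernel model with centers $\bx_s$ and real coefficients $w_s$ predicts
\begin{equation}
f_Q(\bx)=\sum_s w_s|\langle\bx_s|\bx\rangle|^2=\tr[Q\rho(\bx)],\qquad Q=\sum_s w_s\rho(\bx_s).
\end{equation}
Its loss is $\ell_Q(\bx,y)=|\min(1,\max(-1,f_Q(\bx)))-y|$, which lies in $[0,2]$ and is $1$-Lipschitz in the prediction. The Hilbert--Schmidt norm $\|Q\|_2$ is the norm of the weight vector in feature space. It is the quantity $\|\bw\|$ in the bound that \cite{hwdy} imports from \cite{power}.

\section{Coreset selection for QML models}

The selection rule of \cite[Algorithm~1]{hwdy} runs the farthest-point method for the $k$-center problem \cite{gonzalez} within each class. It starts from one example of the class, and keeps adding the example farthest from those already chosen until the class has used its share of the budget. The union over the classes is the coreset $\cS_c$, of size $N_c$. Each center receives a weight $\gamma_s$, the number of examples of its class that it covers. The model is then trained to minimize
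\begin{equation}
R_c(\bu)=\frac1{N_c}\sum_{z_s\in\cS_c}\gamma_s\,\ell_{\bu}(z_s).
\end{equation}

If $\delta_c$ is the largest of the covering radii of the classes, then $\cS_c$ satisfies Definition~\ref{def:cover}. The proof in \cite{hwdy} invokes this same-label property explicitly. It is the only property of the algorithm that we use.

\section{Generalization ability of QML models under coreset selection}

The generalization error on the coreset is $G_c=|R-R_c|$. As in \cite{hwdy}, the loss is assumed to vanish on $\cS_c$, so $G_c=R$. We split it as
\begin{equation}
G_c=\underbrace{R-R_{\max}}_{\text{bounded by a union bound}}
\;+\;\underbrace{R_{\max}}_{\text{bounded by the cover}}.
\end{equation}
This gives the main theorem. All proofs are in the Appendix.

\begin{theorem}\label{thm:qnn}\textbf{(Coreset bound for QNNs)}
Let $0<\delta<1$. With probability at least $1-\delta$ over $\cS$, the following holds for every $\delta_c\ge0$, every $\delta_c$ cover $\cS_c$ of $\cS$, and every $\bu$ whose loss vanishes on $\cS_c$. With $\Lambda=2d\sqrt{d_{\bx}}\max_j|w_j|\,\|M\|$,
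\begin{equation}\label{eq:fast}
G_c^{\mathrm{QNN}}\le\Lambda^2\delta_c^2+L\,\frac{m\log\lceil AN\rceil+8m+\log(1/\delta)}{N},
\end{equation}
and consequently
\begin{equation}\label{eq:slow}
G_c^{\mathrm{QNN}}\le4L\sqrt{\frac{m\log(Am)}{N}}+L\sqrt{\frac{\log(1/\delta)}{N}}
+\delta_c\,\Lambda\big(\|M\|+\max|y|\big).
\end{equation}
\end{theorem}

For fixed weights we have $A=\pi$, and $\log(\pi m)\le3\log m$ when $m\ge2$. Hence Eq.~\eqref{eq:slow} is Eq.~\eqref{eq:source} with explicit constants and without the nonnegative term $\lambda_\eta Ln_c$. (For $m=1$ and $\delta\le1/2$, the second term absorbs the first.) The factor $L$ in front of the square roots is the scale of the loss, which the $\cO$ in Eq.~\eqref{eq:source} suppresses.

For trained weights we again obtain Eq.~\eqref{eq:source}, with a constant that depends on the range $Wr$ through $\log A$. This case lies outside the theorem imported from \cite{caro}, where the encoding is fixed in advance. Some dependence on the range is necessary: Appendix~\ref{app:hyp} shows that Eq.~\eqref{eq:source} is false without it.

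We next state the companion result for kernels, which implies \cite[Theorem~2]{hwdy}.

\begin{theorem}\label{thm:kernel}\textbf{(Coreset bound for quantum kernels)}
Let $0<\delta<1$. With probability at least $1-\delta$ over $\cS$, for every $\delta_c$ cover $\cS_c$ and every kernel model with centers in $\cS_c$ whose loss vanishes on $\cS_c$,
\begin{equation}
G_c^{\mathrm{qkernel}}\le\frac{4\lceil\|Q\|_2\rceil}{\sqrt N}+\sqrt{\frac{2\log(2/\delta)}{N}}
+4\delta_cN_c\sqrt{d_{\bx}}\max_s|w_s|\,\big(1+(N_q-1)r\big).
\end{equation}
\end{theorem}

The regression functions disappear here too, for the same reason. However, a grid of kernel models would be too large. The statistical half of Theorem~\ref{thm:kernel} is therefore the standard Rademacher argument, and we claim no simplification of that half. Theorem~\ref{thm:qnn} does not depend on it.

\section{Discussion}

We have derived the coreset bound for QNNs from two facts: errors in rotation angles add, and $N$ independent examples rarely all miss a set of probability $\varepsilon$. The cover gives a guarantee at every example. Averaging discards that guarantee, and keeping it is what makes a single grid sufficient.

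Eq.~\eqref{eq:fast} also suggests how far to prune. Its two terms balance when $\Lambda\delta_c$ is of order $\sqrt{Lm\log N/N}$, and a finer cover improves the bound only by a constant factor. Exact fitting is not essential. If $|f_{\bu}(\bx_s)-y_s|\le\xi$ on the coreset, the same proof bounds $R$ by the right side of Eq.~\eqref{eq:fast} with $(\xi+\Lambda\delta_c)^2$ as the first term. The method is not suited to models that fit the coreset well only on average, since one badly fitted center makes $R_{\max}$ large.

\newpage
\appendix
\section{Appendix}

Lemma~\ref{lem:angles}, Theorem~\ref{thm:max} and Section~\ref{app:main} form the whole proof of the main theorem. They use no outside result.

\begin{lemma}\label{lem:angles}
If the angles of the rotations in a circuit are changed from $\alpha_g$ to $\alpha'_g$, the expectation of an observable $M$ in the output state changes by at most $2\|M\|\sum_g|\alpha_g-\alpha'_g|$.
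\end{lemma}

\begin{proof}
Since $P$ has eigenvalues $\pm1$, we have $\|e^{i\alpha P}-e^{i\alpha'P}\|\le|\alpha-\alpha'|$. All gates are unitary, so changing them one at a time shows that the two output states satisfy $\|\psi-\psi'\|\le\sum_g|\alpha_g-\alpha'_g|$. The expectations differ by $\bra{\psi-\psi'}M\ket{\psi}+\bra{\psi'}M\ket{\psi-\psi'}$, whose modulus is at most $2\|M\|\,\|\psi-\psi'\|$.
\end{proof}

\begin{theorem}\label{thm:max}\textbf{(Risk and maximum loss of a QNN)}
Let $K=\lceil AN\rceil$ and $\varepsilon=(m\log K+\log(1/\delta))/N$. With probability at least $1-\delta$, every $\bu$ satisfies
\begin{equation}
R(\bu)\le R_{\max}(\bu)+L\varepsilon+8Lm/N .
\end{equation}
\end{theorem}

\begin{proof}
Cut the range of each parameter into $K$ equal intervals. Their midpoints form a grid of $K^m$ parameter vectors, which does not depend on the data.

Fix a grid point $\bv$, and put $t=R(\bv)-L\varepsilon$ and $p=\Pr[\ell_{\bv}(z)\ge t]$. If $t\le0$, then $p=1$. If $t>0$, then $\ell_{\bv}\le L$ gives $R(\bv)\le t+Lp$, that is, $p\ge\varepsilon$. In both cases
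\begin{equation}
\Pr[R_{\max}(\bv)<t]=(1-p)^N\le e^{-\varepsilon N}=\delta/K^m .
\end{equation}
So with probability at least $1-\delta$, all grid points satisfy $R(\bv)\le R_{\max}(\bv)+L\varepsilon$.

Now round any $\bu$ to the nearest grid point $\bv$. For every input, each of the $m$ trainable angles moves by at most $A/K\le1/N$. By Lemma~\ref{lem:angles}, at every $z$,
\begin{equation}
|\ell_{\bu}-\ell_{\bv}|\le2B\,|f_{\bu}-f_{\bv}|\le4B\|M\|m/N\le4Lm/N .
\end{equation}
Thus replacing $\bv$ by $\bu$ changes each of $R$ and $R_{\max}$ by at most $4Lm/N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:qnn}}\label{app:main}

\begin{proof}
Let $(\bx,y)\in\cS$ have the center $(\bx_s,y)$. The loss vanishes at the center, so $f_{\bu}(\bx_s)=y$. Replacing $\bx_s$ by $\bx$ changes the encoding angles by a total of at most
\begin{equation}
d\max_j|w_j|\,\|\bx-\bx_s\|_1\le d\sqrt{d_{\bx}}\max_j|w_j|\,\delta_c .
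\end{equation}
Lemma~\ref{lem:angles} gives $|f_{\bu}(\bx)-y|\le\Lambda\delta_c$. Hence $R_{\max}(\bu)\le\Lambda^2\delta_c^2$. Since $G_c=R$, Theorem~\ref{thm:max} proves Eq.~\eqref{eq:fast}.

It remains to weaken this to Eq.~\eqref{eq:slow}. From $Am\ge\pi$ and $\log s\le\sqrt s$ we get
\begin{equation}
8+\log\lceil AN\rceil\le8+\log(2Am)+\log(N/m)\le9\log(Am)+\sqrt{N/m}.
\end{equation}
Therefore Eq.~\eqref{eq:fast} implies
\begin{equation}
\frac RL\le a+\sqrt{\frac mN},\qquad\text{where}\quad
a=\frac{\Lambda^2\delta_c^2}{L}+\frac{9m\log(Am)}{N}+\frac{\log(1/\delta)}{N}.
\end{equation}
We may replace $a$ by $\sqrt a$, because either $a\le\sqrt a$, or $\sqrt a>1\ge R/L$. Bound $\sqrt a$ by the sum of the square roots of its three terms, and use $1\le\log(Am)$ and $\sqrt L=\|M\|+\max|y|$. This gives Eq.~\eqref{eq:slow}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kernel}}

The next bound and its proof are standard \cite{bm,mohri,power}. We use McDiarmid's inequality \cite{mcdiarmid}: if a function $\Phi$ of $N$ independent variables changes by at most $c$ when any one of them is changed, then $\Pr[\Phi>\E\Phi+t]\le e^{-2t^2/(Nc^2)}$ for all $t>0$.

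\begin{theorem}\label{thm:rad}\textbf{(Risk and average loss of a kernel model)}
With probability at least $1-\delta$, every Hermitian $Q$ satisfies
$R(Q)\le R_e(Q)+4\lceil\|Q\|_2\rceil/\sqrt N+\sqrt{2\log(2/\delta)/N}$.
\end{theorem}

\begin{proof}
Fix an integer $b\ge0$, take all suprema over $\|Q\|_2\le b$, and let $\Phi=\sup_Q(R(Q)-R_e(Q))$. With independent uniform signs $\sigma_i$,
\begin{equation}
\E\Phi\le\frac2N\,\E\sup_Q\sum_i\sigma_i\ell_Q(z_i)
\le\frac2N\,\E\sup_Q\sum_i\sigma_if_Q(\bx_i)
=\frac{2b}N\,\E\Big\|\sum_i\sigma_i\rho(\bx_i)\Big\|_2\le\frac{2b}{\sqrt N}.
\end{equation}
For the first inequality, write $R$ as the expected empirical risk of an independent second sample, move that expectation outside the supremum, and swap the $i$th examples of the two samples when $\sigma_i=-1$. For the second, replace one summand at a time. If $F(Q)$ is the sum of the others, then
\begin{align}
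\E_{\sigma_i}\sup_Q\,[F(Q)+\sigma_i\ell_Q(z_i)]
&\le\tfrac12\sup_{Q,Q'}\big[F(Q)+F(Q')+|f_Q(\bx_i)-f_{Q'}(\bx_i)|\big]\nonumber\\
&=\E_{\sigma_i}\sup_Q\,[F(Q)+\sigma_if_Q(\bx_i)].
\end{align}
The last inequality follows from $\E\|\sum_i\sigma_i\rho(\bx_i)\|_2^2=N$.

By McDiarmid's inequality with $c=2/N$, outside an event of probability $\delta\,2^{-b-1}$,
\begin{equation}
\Phi\le\frac{2b}{\sqrt N}+\sqrt{\frac{2b\log2+2\log(2/\delta)}{N}}
\le\frac{4b}{\sqrt N}+\sqrt{\frac{2\log(2/\delta)}{N}} .
\end{equation}
Take a union bound over $b\ge0$, and for each $Q$ use $b=\lceil\|Q\|_2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
We have $|x_jx_k-x'_jx'_k|\le r(|x_j-x'_j|+|x_k-x'_k|)$. So moving from an example to its center changes the angles in the two layers of Eq.~\eqref{eq:feature} by a total of at most $2(1+(N_q-1)r)\sqrt{d_{\bx}}\,\delta_c$. Apply Lemma~\ref{lem:angles} to the observable $Q$, for which $\|Q\|\le N_c\max_s|w_s|$. The loss is $1$-Lipschitz in the prediction and vanishes at the center, so
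\begin{equation}
R_e\le R_{\max}\le4\delta_cN_c\sqrt{d_{\bx}}\max_s|w_s|\,\big(1+(N_q-1)r\big).
\end{equation}
Theorem~\ref{thm:rad} completes the proof.
\end{proof}

\subsection{Remarks on the hypotheses}\label{app:hyp}

Theorem~\ref{thm:qnn} spells out two conventions that the statement of \cite[Theorem~1]{hwdy} leaves implicit. We show that Eq.~\eqref{eq:source} fails if either is simply dropped. These remarks are not used above.

\smallskip
\noindent\textbf{Labels of the centers}. Suppose that centers were not required to have the label of the points they cover. Let $\bx$ be constant and let $y=\pm1$ be uniform. One example then covers $\cS$ with $\delta_c=0$, and a model that fits it has $R=2$ for every $N$. This contradicts Eq.~\eqref{eq:source}.

For covers that ignore labels, the hypothesis actually used in \cite{sener} is that the conditional risk $g_{\bu}(\bx)=\sum_c\eta_c(\bx)\ell_{\bu}(\bx,c)$ vanishes at the centers \cite{equilbey}. Our proof handles that version too. The functions $g_{\bu}$ have the same means as the $\ell_{\bu}$, and obey the same bounds on their range and rounding error. So Theorem~\ref{thm:max} holds with $\max_ig_{\bu}(\bx_i)$ in place of $R_{\max}$. Changing the two factors in $g_{\bu}$ one at a time bounds this maximum by $\delta_c(\lambda_\eta Ln_c+2B\Lambda)$, which is the last term of Eq.~\eqref{eq:source} up to a constant.

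\smallskip
\noindent\textbf{Range of trained weights}. We adapt the classical example of sinusoids with a free frequency \cite{vapnik}. Measuring $Z$ on $e^{iwxX}\ket0$ gives $f_w(x)=\cos(2wx)$. Let $y=1$ always, and let $x=1/q$, with $q$ uniform on a set of $2N$ odd primes. By the Chinese remainder theorem, there is an integer $k$ with $k\equiv0\pmod q$ for the primes that occur in $\cS$, and $k\equiv(q-1)/2\pmod q$ for the others. Take $w=\pi k$. Then $f_w=1$ on $\cS$, while $f_w(1/q)=-\cos(\pi/q)<0$ at the other points, of which there are at least $N$. With $\cS_c=\cS$ and $\delta_c=0$ we get $G_c\ge1/2$ for every sample, although the expression in Eq.~\eqref{eq:source} tends to zero as $N$ grows. Hence the constant cannot be independent of the size of trained weights.

The range need not be known before training. Apply Theorem~\ref{thm:qnn} with $W=2^n\pi/r$ and failure probability $\delta/2^n$, for each $n\ge1$. By a union bound, the theorem then holds with $A=\max(\pi,r\max_j|w_j|)$ read off the trained model, provided that $A$ and $\delta$ are replaced by $2A$ and $\delta/A$ on the right sides of Eqs.~\eqref{eq:fast} and~\eqref{eq:slow}.

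\end{document}
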